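# On the information in the full correlation function hierarchy of lognormal fields with temperate spectra, at any resolution and volume

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the power of the variance with which Fisher information leaves the complete hierarchy of $N$-point functions of a correlated lognormal field. The log-density is homogeneous, with a spectrum of fixed shape that is positive, finite and temperate, as the Matérn spectra are. The field is observed without noise on an arbitrary set, discrete or continuous. The largest fraction of the information that the hierarchy retains on a parameter of the mean or covariance is $\sigma_\delta^{-2E+o(1)}$ at large variance, uniformly over the observed set. Here $E$ is the ground state energy of particles on that set interacting through the normalised correlation function of the log-density. For non-negative correlations and an unbounded survey, $E=1$ in general, and $E=2$ for parameters that leave the mean density unchanged. We also show that, at every non-zero variance, the hierarchy misses a fraction of the information that is bounded below independently of the parameter, the resolution and the volume.

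## 1. Introduction

The $N$-point functions are the usual summaries of the cosmological density field, and one would like to know how much of its Fisher information they hold. For weakly non-Gaussian fields this can be studied order by order (Pietroni & Schmidt 2026; Nikolac et al. 2026). In the strongly non-linear regime the standard test case is the lognormal field (Coles & Jones 1991), whose one-point distribution is not fixed by its moments (Heyde 1963).

Carron (2011, hereafter C11) computed the information in all the moments of one lognormal variable. Up to logarithms, the accessible fraction decays as $\sigma_\delta^{-2}$ for a parameter of the mean, and as $\sigma_\delta^{-8}$ for a parameter of the variance. For correlated variables C11 evaluated the two lowest orders, and found a decay as $\sigma_\delta^{-4}$ for the two-point function of independent pairs.

Carron & Neyrinck (2012) then constructed distributions on a finite grid that share the lognormal hierarchy. The closest result to ours is due to Carron & Szapudi (2015). On a finite set of pixels, they showed that the hierarchy enlarged by negative powers of the density has the information of the log-density taken modulo $2\pi$. They deduced that this information tends to zero at large variance.

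That limit is taken with the pixels held fixed, and leaves open what happens in the field itself. Refining the grid supplies more and more nearly degenerate correlation functions, whose combinations might restore the missing information. For the enlarged hierarchy they do, at least for some parameters (section 3.4).

We show here that for the ordinary hierarchy they do not, provided the spectrum obeys the temperateness condition (2). Our main result, equation (24), gives the exact decay exponent of the largest accessible fraction, with constants independent of the observed set. The three exponents of C11 are special values of it, and now apply to all orders together. A second result, equation (25), is a loss of information at every variance, with the same uniformity.

The argument has two parts. The first turns the question into an interpolation problem on point configurations, and solves it on one bounded patch. Its main device is a contour integral, which uses the fact that only non-negative powers of the density occur. The second part joins the patches, derives the two results and compares them with earlier work. The appendices contain the technical derivations.

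## 2. One patch of the field

Let $\ln\rho$ be a homogeneous Gaussian field on $\mathbb R^D$, with correlation function

$$
\xi_{\ln\rho}(x)=t\,C(x),\qquad C(x)=\int\frac{d^Dk}{(2\pi)^D}P(k)e^{ik\cdot x},\qquad C(0)=1. \tag{1}
$$

The density fluctuations have variance $\sigma_\delta^2=e^t-1$ and correlation function $\xi=e^{tC}-1$. We vary $t$ at fixed $P$.

Throughout, $P$ is even, integrable, finite and strictly positive. It is also *temperate* in the sense of Hörmander (1983, section 10.1): for some $\kappa>0$ and integer $\ell\ge1$,

$$
P(k+k')\le(1+\kappa|k'|)^\ell P(k)\qquad\text{for all }k,k'. \tag{2}
$$

A sufficient condition is that $(1+|k|)|\nabla\ln P|$ be bounded. Examples are the spectra $P\propto(1+k^2)^{-\gamma}$ with $2\gamma>D$.

The letter $K$ stands for positive constants that may change from line to line. They may depend on $P$, on a tolerance $\eta$, and on the radii of balls that we have fixed. They never depend on $t$, on the parameter or on the observed set.

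### 2.1. Fisher information and point configurations

The field is observed on a non-empty set $\Omega\subset\mathbb R^D$. A *configuration* is a finite sum $\nu=\sum_i\delta_{x_i}$ of unit masses, with repetitions and the empty sum allowed. We write $|\nu|$ for its number of points, and

$$
\nu(u)=\sum_iu(x_i),\qquad \rho^\nu=\prod_i\rho(x_i),\qquad m_\nu=\langle\rho^\nu\rangle .
$$

The hierarchy consists of the $m_\nu$ with all points in $\Omega$.

For finite $\Omega$, let a parameter $\alpha$ enter the means and the covariance matrix in any differentiable way. The resulting scores $s=\partial_\alpha\ln p$ are exactly the centred polynomials of degree at most two in the observed log-densities. For infinite $\Omega$ we admit all mean square limits of such polynomials.

The total information is $F_\alpha=\langle s^2\rangle$. As in C11, the information $f_\alpha$ in the hierarchy is the squared norm of the projection of $s$ onto the closed span of the monomials $\rho^\nu$. We distinguish two cases.

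**Case $n=1$.** The parameter is unrestricted.

**Case $n=2$.** The parameter leaves the mean density unchanged, that is, $\langle s\rho(x)\rangle=0$ on $\Omega$. This is the case for parameters of the power spectrum.

In each case the best efficiency of the hierarchy is

$$
\epsilon_n(\Omega)=\sup_{\alpha:\,F_\alpha>0}\frac{f_\alpha}{F_\alpha}. \tag{3}
$$

It will be governed by the energies

$$
E(\nu)=\sum_{i,j}C(x_i-x_j),\qquad E_n(\Omega)=\inf\{E(\nu):\nu\text{ in }\Omega,\ |\nu|\ge n\}. \tag{4}
$$

The sum includes $i=j$. A doubled point shows that $E_1\le E_2\le4$.

The role of the energy is easy to see for a fixed finite $\Omega$. The normalised monomials $\rho^\nu/\sqrt{m_{2\nu}}$ have the Gram matrix $e^{-tE(\nu-\nu')/2}$, where $E$ is extended as a quadratic form. This is the translation invariant matrix used by Carron & Szapudi (2015). Its off-diagonal row sums are at most

$$
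\vartheta=\sum_{\nu\in\mathbb Z^\Omega\setminus\{0\}}e^{-tE(\nu)/2}.
$$

When $\vartheta<1$ it follows that

$$
(1-\vartheta)f_\alpha\le\sum_{\nu\text{ in }\Omega}(\partial_\alpha\ln m_\nu)^2e^{-tE(\nu)}\le(1+\vartheta)f_\alpha. \tag{5}
$$

For one point this gives the asymptotic formulae of C11, prefactors included. At fixed $t$, however, $\vartheta$ diverges when the volume grows or when two points approach each other. Uniform statements need another method.

### 2.2. Basic properties of functionals of the field

Let $H$ be the Hilbert space of complex functions with norm

$$
\|u\|^2=\int\frac{d^Dk}{(2\pi)^D}\frac{|\hat u(k)|^2}{P(k)}. \tag{6}
$$

By (2), this norm is at most $K$ times the Sobolev norm of order $\ell$. The test functions $C_c^\infty$ are dense in $H$ (Hörmander 1983, section 10.1). The reproducing kernel of $H$ is $C(x-y)$, so that for real $g$

$$
2\nu(g)-\|g\|^2=E(\nu)-\|g-C*\nu\|^2. \tag{7}
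$$

Now allow the masses in $\nu$ to be arbitrary real numbers. To a square integrable function $X$ of the field we associate the functional

$$
G(\nu)=\frac{\langle X\rho^\nu\rangle}{\langle\rho^\nu\rangle}. \tag{8}
$$

This is the Segal–Bargmann form of the Wiener chaos expansion (see Janson 1997). It is a unitary map onto the space of functionals

$$
G(\nu)=\sum_{p\ge0}\nu^{\otimes p}(G_p),\qquad \|G\|_t^2=\sum_{p\ge0}\frac{p!}{t^p}\|G_p\|^2<\infty, \tag{9}
$$

with symmetric $G_p\in H^{\otimes p}$. The term of degree $p$ is the image of the $p$-th chaos. We denote the scalar product by $(\cdot,\cdot)_t$, and note that $(G,1)_t=G(0)$.

We use two standard relations,

$$
\|e^{\nu(u)}\|_t=e^{\|u\|^2/2t},\qquad \|GG'\|_{t+t'}\le\|G\|_t\|G'\|_{t'}. \tag{10}
$$

The first follows from (9). The second is the product theorem of Aronszajn (1950), applied to the reproducing kernels $\exp[t\,\nu(C*\nu')]$ of the spaces (9).

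For an open set $U$, let $H_U$ be the closure of $C_c^\infty(U)$ in $H$. We say that $G$ is *carried by* $U$ if $G_p\in H_U^{\otimes p}$ for every $p$. Products and norm limits preserve this property. Orthogonal subspaces of $H$ correspond to independent Gaussian variables. Hence, if $H_U\perp H_V$, with $G,G'$ carried by $U$ and $Z,Z'$ carried by $V$, then

$$
(GZ,G'Z')_t=(G,G')_t\,(Z,Z')_t. \tag{11}
$$

The transform of a score has the form

$$
S(\nu)=\nu(h)+\nu^{\otimes2}(B),\qquad F_\alpha=\|S\|_t^2. \tag{12}
$$

In the case $n=2$ we have $S(\delta_x)=0$ for $x\in\Omega$. Two variables have the same projection onto the observed monomials exactly when their transforms agree on the configurations in $\Omega$. Therefore

$$
f_\alpha=\min\{\|G\|_t^2:\ G(\nu)=S(\nu)\text{ for every configuration }\nu\text{ in }\Omega\}. \tag{13}
$$

To bound the information in all orders at once, it is thus enough to exhibit one functional of small norm with prescribed values on configurations.

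### 2.3. Interpolation of products

We say that $G$ *interpolates* a function of configurations if the two agree on every configuration. The product $\prod_i\phi(x_i)$ has the obvious interpolant $e^{\nu(\ln\phi)}$. Its norm is very large when $\phi$ is small, and it does not exist when $\phi$ has zeros. Appendix A constructs a much better one.

*Fix a ball $V$, and let $V^+$ be the concentric ball with radius larger by one. Suppose that $\phi-1\in C_c^\infty(V)$ and $\|\phi-1\|_{C^\ell}\le\Lambda$, where $\Lambda\ge1$ and $\phi$ may be complex. For every $\tau>0$, the product $\prod_i\phi(x_i)$ has an interpolant $G$ carried by $V^+$, with*

$$
\|G\|_\tau\le\exp\left[K\left(1+\Lambda^{1/(2\ell)}/\tau\right)\right]. \tag{14}
$$

*At fixed $\Lambda$ and $\tau$, it depends continuously on $\phi$ in the $C^\ell$ norm.*

We mostly use a tilted version. Let $t\ge1$, let $g\in C_c^\infty(V)$ be real, and suppose that $\|e^{-tg}\phi-1\|_{C^\ell}\le Kt^\ell$. Apply (14) to $e^{-tg}\phi$ with $\tau=\sqrt t$, and multiply the result by $e^{t\nu(g)}$. By (10), this gives an interpolant of $\prod_i\phi(x_i)$, carried by $V^+$, with

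$$
\|G\|_{t+\sqrt t}\le Ke^{t\|g\|^2/2}. \tag{15}
$$

### 2.4. A substitute for unity on an occupied patch

Appendix B proves two facts about the energy. The first is that, for a constant $K_0$ depending only on $P$,

$$
E(\nu)\ge|\nu|/K_0. \tag{16}
$$

The second concerns a ball $U$ and a tolerance $\eta>0$. There is a finite set $\mathcal G$ of real test functions, independent of $\Omega$, such that every configuration in $\Omega$ with at least $n$ points in $U$ obeys

$$
\max_{g\in\mathcal G}\left[2\nu(g)-\|g\|^2\right]\ge E_n(\Omega)-\eta. \tag{17}
$$

We deduce from this the main estimate of this section.

*For $t\ge1$ there is a functional $\Phi$, equal to one on every configuration in $\Omega$ with at least $n$ points in $U$, such that*

$$
\|\Phi\|^2_{t+\sqrt t}\le Ke^{-t(E_n(\Omega)-3\eta)}. \tag{18}
$$

*It is carried by a concentric ball containing $U$. The radius of that ball and the constant $K$ depend only on $P$, $\eta$ and the radius of $U$.*

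We make the following choices, in this order and independently of $t$ and $\Omega$:

1. A test function $0\le\chi\le1$, equal to one on the supports of all $g\in\mathcal G$.
2. A test function $g_+\ge0$, equal to one on the support of $\chi$, and a ball $V\supset U$, concentric with $U$, containing the support of $g_+$.
3. An integer $N_0\ge2+\|g_+\|^2/2$.
4. A decomposition $\chi=\sum_{c=1}^M\chi_c$ into non-negative test functions, such that each $g\in\mathcal G$ varies by at most $\eta/N_0$ on the support of each $\chi_c$.

For $z\in\mathbb C^M$ set $\phi_z=1-\chi+\sum_cz_c\chi_c$, and expand in multiindices,

$$
\prod_i\phi_z(x_i)=\sum_{\mathbf a}p_{\mathbf a}(\nu)z^{\mathbf a},\qquad \sum_{\mathbf a}p_{\mathbf a}(\nu)=1 .
$$

The second identity is the first at $z=(1,\dots,1)$. We interpolate its terms in two groups.

**Low orders.** Call $\mathbf a$ admissible if $|\mathbf a|<N_0$ and $p_{\mathbf a}(\nu_*)\neq0$ for some configuration $\nu_*$ in $\Omega$ with at least $n$ points in $U$. Take the maximiser $g$ in (17) for $\nu_*$, and let $g_c$ be its minimum on the support of $\chi_c$.

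Since $p_{\mathbf a}(\nu_*)\ne0$, we can assign $a_c$ points of $\nu_*$ to the support of each $\chi_c$, in such a way that the remaining points lie where $\chi<1$. There $g$ vanishes. Thus $\nu_*(g)\le\sum_ca_cg_c+\eta$, and

$$
2\sum_ca_cg_c-\|g\|^2\ge E_n(\Omega)-3\eta .
$$

On the torus $|z_c|=e^{tg_c}$, the function

$$
e^{-tg}\phi_z=1-\chi+\sum_cz_c\chi_ce^{-tg}
$$

has $C^\ell$ norm at most $Kt^\ell$, so (15) applies. For every configuration, $p_{\mathbf a}$ is the average over this torus of $z^{-\mathbf a}\prod_i\phi_z(x_i)$. Taking the same average of the interpolants gives an interpolant of $p_{\mathbf a}$. Its squared norm is at most

$$
K\exp\Big(t\|g\|^2-2t\sum_ca_cg_c\Big)\le Ke^{-t(E_n(\Omega)-3\eta)} .
$$

**High orders.** These are treated together, through

$$
\sum_{|\mathbf a|\ge N_0}p_{\mathbf a}(\nu)=\frac1{2\pi i}\oint_{|z|=e^t}\frac{dz}{z^{N_0}(z-1)}\prod_i\big[1-\chi(x_i)+z\chi(x_i)\big].
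$$

On this circle, $e^{-tg_+}(1-\chi+z\chi)=e^{-tg_+}(1-\chi)+ze^{-t}\chi$ has $C^\ell$ norm at most $Kt^\ell$. By (15), the sum has an interpolant of squared norm at most

$$
Ke^{t\|g_+\|^2-2tN_0}\le Ke^{-4t}.
$$

Let $\Phi$ be the sum of this interpolant and those of the admissible multiindices, of which there are at most $N_0^M$. On the configurations in question all omitted $p_{\mathbf a}$ vanish, so $\Phi=1$ there. Since $E_n\le4$, the bound (18) follows. By translation invariance, the constants do not depend on the centre of $U$.

## 3. Several patches

### 3.1. Summation over patches

We call a spectrum *local*, with range $r$, if $H_U\perp H_V$ whenever $U$ and $V$ are further apart than $r$. Appendix C shows that for each $\eta>0$ there is a local temperate spectrum $P^\circ$ with $P/(1+\eta)\le P^\circ\le P$. For any $G$, and for $S$ of the form (12), the associated norms and energies satisfy

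$$
\|G\|_t\le\|G\|_t^\circ,\qquad \|S\|^\circ_t\le(1+\eta)\|S\|_t,\qquad E_n^\circ\ge E_n-4\eta. \tag{19}
$$

The constructions of sections 2.3 and 2.4 need only $C(0)\le1$, and so apply to $P^\circ$. We may therefore build our functionals for a local spectrum, and return to $P$ by (19).

Let $\beta_j(x)=\beta(x-j)$, $j\in\mathbb Z^D$, be a smooth partition of unity, with $\beta_j$ supported in the open ball $U_j$ of radius $\sqrt D$ around $j$. Appendix C also shows that

$$
\sum_j\|\beta_jh\|^2\le K\|h\|^2,\qquad \sum_{j,j'}\|(\beta_j\otimes\beta_{j'})B\|^2\le K\|B\|^2. \tag{20}
$$

Fix $R\ge\sqrt D$ and $L\ge2R+r$. We split $S$ into near and far pieces,

$$
\begin{gathered}
S=\sum_jS_j+\sum_{|j-j'|>L}S_{jj'},\\
S_{jj'}=\nu^{\otimes2}\big((\beta_j\otimes\beta_{j'})B\big),\qquad S_j=\nu(\beta_jh)+\sum_{j':\,|j-j'|\le L}S_{jj'} .
\end{gathered} \tag{21}
$$

By (20), the squared norms of these pieces add up to at most $K\|S\|_\tau^2$, for every $\tau>0$.

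Suppose that $\Phi_j$ is carried by the ball of radius $R$ around $j$, and $\Phi_j'$ by the ball of some fixed radius around $j$. Define

$$
G=\sum_jS_j\Phi_j'+\sum_{|j-j'|>L}S_{jj'}\Phi_j\Phi_{j'}. \tag{22}
$$

We claim that for all $\tau,\tau'>0$,

$$
\|G\|^2_{\tau+\tau'}\le K\|S\|_\tau^2\Big(\sup_j\|\Phi'_j\|_{\tau'}^2+\sup_j\|\Phi_j\|_{\tau'}^4\Big). \tag{23}
$$

The terms of the first sum in (22) vanish at $\nu=0$ and are carried by balls of a fixed radius. By (11), sufficiently distant terms are orthogonal.

In the second sum, compare the terms $(j,j')$ and $(i,i')$, and suppose that $j$ is further than $L$ from both $i$ and $i'$. The term $(j,j')$ is a limit of sums of products $[\nu(u)\Phi_j][\nu(v)\Phi_{j'}]$, with $u\in H_{U_j}$ and $v\in H_{U_{j'}}$. The first bracket vanishes at $\nu=0$, and its ball is further than $r$ from the other three balls. The two terms are thus orthogonal by (11). The same holds with $j$ and $j'$ exchanged.

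In either sum, each term is therefore orthogonal to all but a bounded number of the others. The squared norm of the sum is then at most $K$ times the sum of the squared norms. We bound the latter with (10), noting that $\|\Phi_j\Phi_{j'}\|_{\tau'}=\|\Phi_j\|_{\tau'}\|\Phi_{j'}\|_{\tau'}$ by (11). This proves (23), together with the convergence of (22) in norm.

### 3.2. Decay of the information in the hierarchy

We can now prove our main result.

*Let $P$ be as in section 2. There is a constant $c>0$, and for each $\eta>0$ a constant $K_\eta$, such that for every non-empty $\Omega\subset\mathbb R^D$, every $t=\ln(1+\sigma_\delta^2)\ge1$ and $n=1,2$,*

$$
\boxed{\;c\,\frac{\ln(1+\sigma_\delta^2)}{(1+\sigma_\delta^2)^{E_n(\Omega)}}\le\epsilon_n(\Omega)\le\frac{K_\eta}{(1+\sigma_\delta^2)^{E_n(\Omega)-\eta}}\;} \tag{24}
$$

*The constants depend on nothing else than $P$ and $\eta$. The exponent satisfies $E_n(\Omega)\ge1/K_0>0$.*

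The last assertion is (16).

**Upper bound.** We work first with a local spectrum. Let $\Phi_j$ be the functional of section 2.4 for the ball $U_j$ and the index $1$. This fixes $R$. Choose $L\ge2R+r$ so large that $|C(x)|\le\eta$ for $|x|\ge L-2\sqrt D$, which is possible because $P$ is integrable. Let $\Phi'_j$ be the functional of section 2.4 for the index $n$ and the ball $U'_j$ of radius $L+\sqrt D$ around $j$.

We check that (22) agrees with $S$ on every configuration $\nu$ in $\Omega$. A far piece $S_{jj'}(\nu)$ vanishes unless both $U_j$ and $U_{j'}$ are occupied, and in that case $\Phi_j\Phi_{j'}=1$. A near piece $S_j(\nu)$ depends only on the points in $U_j'$, and vanishes if there are none. If $n=2$ and there is just one such point $x$, then

$$
S_j(\nu)=\beta_j(x)\,[h(x)+B(x,x)]=\beta_j(x)S(\delta_x)=0 .
$$

In all remaining cases $\Phi'_j(\nu)=1$. Hence $G(\nu)=S(\nu)$.

If $\Omega$ has no two points at distance at least $L-2\sqrt D$, the far pieces vanish on its configurations, and we replace the $\Phi_j$ by zero. Otherwise $E_2\le2C(0)+2\eta$. Since $E_1=\min(C(0),E_2)$, we then have $2E_1\ge E_n-2\eta$.

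In both situations, (18) and (23), with $\tau=1$ and $\tau'=t+\sqrt t$, give

$$
\|G\|_T^2\le K\|S\|_1^2\,e^{-t(E_n-8\eta)},\qquad T=t+\sqrt t+1 .
$$

Now $\|S\|_1^2\le T^2\|S\|_T^2$, $T-t\le\sqrt T+1$ and $E_n\le4$. For every $T\ge3$ we have thus found an interpolant of $S$ on $\Omega$ with

$$
\|G\|_T^2\le Ke^{-T(E_n-9\eta)}\|S\|_T^2 .
$$

For $1\le T\le3$ the choice $G=S$ suffices. Returning to the original spectrum by (19) replaces $9\eta$ by $13\eta$. As $\eta$ is arbitrary, (13) gives the upper bound in (24).

**Lower bound.** Take a configuration $\nu_*=\sum_i\delta_{x_i}$ in $\Omega$ with $|\nu_*|\ge n$ and $E(\nu_*)\le5$. By (16), it has at most $5K_0$ points. Fix a test function $b\ge0$ with $b(0)\ge1$, and put $u=\sum_ib(\cdot-x_i)$. Then $\|u\|$ and $\|u^2\|$ are at most $K$. Define

$$
S(\nu)=\nu(u)\quad(n=1),\qquad S(\nu)=\nu(u)^2-\nu(u^2)\quad(n=2).
$$

We have $S(\nu_*)\ge1$ and $\|S\|_t^2\le K/t$. For $n=2$, $S$ vanishes on single points.

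Let $s$ be the conditional expectation, given the field on $\Omega$, of the variable with transform $S$. It is a score of the required kind, with $F_\alpha\le K/t$, and its transform equals $S$ on configurations in $\Omega$. Projection onto the single monomial $\rho^{\nu_*}$ gives

$$
f_\alpha\ge\frac{\langle s\rho^{\nu_*}\rangle^2}{m_{2\nu_*}}=S(\nu_*)^2e^{-tE(\nu_*)}\ge e^{-tE(\nu_*)}.
$$

Thus $\epsilon_n\ge t\,e^{-tE(\nu_*)}/K$. Letting $E(\nu_*)$ approach $E_n(\Omega)$ completes the proof of (24).

### 3.3. Incompleteness at every variance

The same tools give a statement that does not require a large variance.

*Let $P$ be as in section 2. There is a constant $K$, depending only on $P$, such that for every $t>0$, every $\Omega$ and every score as in section 2.1,*

$$
F_\alpha-f_\alpha\ge e^{-K(1+1/t)}F_\alpha. \tag{25}
$$

Take a test function $\chi$ equal to one on $U_0$. Apply (14) to $\phi=1-\chi$, with $\tau=t/2$ and the local spectrum obtained for $\eta=1$. The resulting functional $\Psi$ has $\Psi(0)=1$, and vanishes on every configuration that meets $U_0$.

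Use the translates of $\Psi$ for both $\Phi_j$ and $\Phi_j'$ in (22), and call the result $JS$. The map $J$ is linear. Moreover $JS$ vanishes on all configurations, because $S_j$ and $S_{jj'}$ vanish unless $U_j$ is occupied. By (14), (23) with $\tau=\tau'=t/2$, and (19),

$$
\|JS\|_t\le A\|S\|_t,\qquad A=e^{K(1+1/t)} .
$$

Since $\Psi(0)=1$, the difference $JS-S$ has no terms of degree below two. If $S$ is purely quadratic, it has none below three. Let $S'$ be the quadratic term of $JS-S$, and set $G=J(S-S')$. Then $G-S$ has only terms of degree three or more, so that

$$
(G,S)_t=\|S\|_t^2,\qquad \|G\|_t\le A(A+2)\|S\|_t\le3A^2\|S\|_t .
$$

As $G$ vanishes on configurations, we may use $S-G/(9A^4)$ in (13). This gives $f_\alpha\le[1-1/(9A^4)]F_\alpha$, which is (25).

### 3.4. Comparison to earlier results

If $C\ge0$, adding a point to a configuration raises its energy. Then $E_1=1$ and $E_2=2+2\inf_{x,y\in\Omega}C(x-y)$. Write $\xi_{\min}$ for the infimum of $\xi(x-y)$ over $x,y\in\Omega$. Uniformly in $\Omega$, equation (24) becomes

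$$
\epsilon_1=\sigma_\delta^{-2+o(1)},\qquad \epsilon_2=\frac{\sigma_\delta^{-4+o(1)}}{(1+\xi_{\min})^2}. \tag{26}
$$

For a single point $\xi_{\min}=\sigma_\delta^2$, and we recover the powers $-2$ and $-8$ of C11. For two points we recover, up to the $o(1)$, the expression found there for the two-point function alone. For any unbounded set, including all of space, $\xi_{\min}=0$. The inverse squared variance law therefore holds for the entire hierarchy of the continuous field.

Anticorrelations can change the exponent. For $D=1$, the correlation function $C(x)=e^{-\gamma|x|}\cos x$ has a temperate spectrum. Two points at distance $\pi$ give $E_1(\mathbb R)\le2-2e^{-\gamma\pi}$, which is arbitrarily small for small $\gamma$. The one-point exponent is thus not universal.

Neither (24) nor (25) holds for the enlarged hierarchy of Carron & Szapudi (2015). The score $s=\ln\rho(x)-\ln\rho(y)$ has variance $v=2t[1-C(x-y)]$. The single observable $\rho(x)/\rho(y)=e^s$ captures the fraction $v/(e^v-1)$ of its information. At any fixed $t$, this tends to one as $y\to x$.

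Some assumption on the spectrum is also necessary. For $C(x)=\cos x$, the centred log-density is $\sqrt t\,(Z_1\cos x+Z_2\sin x)$, with two standard normal variables. Every vector of the plane is a finite sum of unit vectors. The monomials on $\Omega=\mathbb R$ therefore include, up to constants, all exponentials of linear forms in $Z$, and the hierarchy is complete at every variance. This is an elementary instance of the density of additive semigroups studied by Borodin (2014).

## 4. Summary and conclusion

For a homogeneous lognormal field with a positive temperate spectrum, we have found the exponent with which the best efficiency of the full hierarchy decays. It is the ground state energy (4), and the bounds (24) hold uniformly over resolutions, masks and volumes. Under the same assumption, equation (25) shows that part of the information on every parameter of the mean or covariance is lost at every variance, also in the continuum.

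The upper bound in (24) applies to each parameter, while the lower bound concerns the most favourable one. We have not determined the logarithmic prefactors uniformly in $\Omega$, and our constants are not intended as numerical forecasts at $\sigma_\delta\approx1$. Observational noise is not included. Spectra that vanish or diverge at $k=0$, or that decay faster than every power, fall outside (2), and we leave them open.

## Appendix A. Derivation of the estimate (14)

The construction is modelled on Hankel's integral for the reciprocal gamma function. Take $\theta\in C_c^\infty(V^+)$ with $0\le\theta\le1$ and $\theta=1$ on $V$. Put $\zeta=\theta^p$ with $p=4\ell^2$. Then

$$
|\partial^\gamma\zeta|\le K\zeta^{1-|\gamma|/p},\qquad|\gamma|\le\ell .
$$

Let the contour $\Gamma$ come in from infinity along $\arg w=-3\pi/4$, follow the unit circle anticlockwise, and leave along $\arg w=3\pi/4$. For $w\in\Gamma$ set $z=6\Lambda w$. In this sector $|1+z\zeta|\ge(1+|z|\zeta)/3$, and in particular $|1+z|\ge2\Lambda$. With principal logarithms, define

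$$
u_w=\ln(1+z\zeta)+\ln\Big(1+\frac{\phi-1}{1+z}\Big)\in C_c^\infty(V^+).
$$

Since $\zeta=1$ on the support of $\phi-1$, we have

$$
e^{u_w}=\phi+6\Lambda w\,\zeta. \tag{A1}
$$

The second logarithm in $u_w$ has bounded $C^\ell$ norm, because $(\phi-1)/(1+z)$ has $C^\ell$ norm at most $1/2$. The first is bounded by $K+\ln|z|$. Its derivatives of order at most $\ell$ are sums of products of factors

$$
\frac{z\,\partial^\gamma\zeta}{1+z\zeta},\qquad\text{with}\qquad\Big|\frac{z\,\partial^\gamma\zeta}{1+z\zeta}\Big|\le K|z|^{|\gamma|/p},
$$

where the orders $|\gamma|$ in a product add up to at most $\ell$. Thus $\|u_w\|_{C^\ell}\le K|z|^{1/(4\ell)}$, and

$$
\|u_w\|^2\le K\Lambda^{1/(2\ell)}|w|^{1/2}. \tag{A2}
$$

Put $\lambda=1+\Lambda^{1/(2\ell)}/\tau$, and define

$$
G(\nu)=\frac1{2\pi i}\int_\Gamma\frac{dw}{w}\,e^{\lambda w}\,e^{\nu(u_w)}. \tag{A3}
$$

By (10) and (A2), the integrand has norm $\|\cdot\|_\tau$ at most

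$$
\exp\big[\lambda(\operatorname{Re}w+K|w|^{1/2})\big]\le\exp\big[\lambda(K'-|w|/2)\big].
$$

The integral therefore converges in norm, is carried by $V^+$, and obeys (14). Continuity in $\phi$ follows by dominated convergence.

On a configuration, (A1) shows that $e^{\nu(u_w)}$ is a polynomial in $w$. Closing the contour to the left gives its value at $w=0$, which is $\prod_i\phi(x_i)$. This is the step that would fail for negative powers of the density.

## Appendix B. Derivation of the relations (16) and (17)

The first relation is an estimate of superstability type, familiar from statistical mechanics (Ruelle 1970). Fix a test function $b\ge0$ with $b\ge1$ on $[0,1]^D$. Its integer translates overlap a bounded number of times. Comparison with the Sobolev norm then gives

$$
\Big\|\sum_jN_j\,b(\cdot-j)\Big\|^2\le K_0\sum_jN_j^2
$$

for every finitely supported real sequence $N_j$.

Given a configuration $\nu_0$, let $N_j$ count its points in $j+[0,1)^D$, and put $g=K_0^{-1}\sum_jN_jb(\cdot-j)$. Every configuration $\nu$ containing $\nu_0$ satisfies

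$$
2\nu(g)-\|g\|^2\ge K_0^{-1}\sum_jN_j^2\ge|\nu_0|/K_0. \tag{B1}
$$

Taking $\nu=\nu_0$ and using (7) proves (16).

For (17), put $N_*=\lceil4K_0\rceil$. We define concentric balls $U=V_0\subset V_1\subset\dots\subset V_{N_*}$ by induction. The map $x\mapsto C(\cdot-x)$ is continuous into $H$. Hence the functions $C*\nu'$, for configurations $\nu'$ in $V_i$ with fewer than $N_*$ points, form a precompact set. Choose a finite set $\mathcal G_i$ of real test functions approximating each of them within $\sqrt\eta$, and let $V_{i+1}$ contain their supports.

Let $\mathcal G$ consist of all the $\mathcal G_i$, together with the functions $g$ of (B1) for configurations of exactly $N_*$ points in $V_{N_*}$. There are finitely many of the latter, because the $N_j$ are integers.

Now let $\nu$ be a configuration in $\Omega$ with at least $n$ points in $U$. If it has at least $N_*$ points in $V_{N_*}$, then (B1) shows that the maximum in (17) is at least $4\ge E_n(\Omega)$.

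Otherwise, one of the $N_*$ shells $V_{i+1}\setminus V_i$ is empty. Let $\nu'$ be the part of $\nu$ in $V_i$. It lies in $\Omega$ and has at least $n$ points. For the $g\in\mathcal G_i$ approximating $C*\nu'$, we have $\nu(g)=\nu'(g)$. Equation (7) gives

$$
2\nu(g)-\|g\|^2\ge E(\nu')-\eta\ge E_n(\Omega)-\eta ,
$$

which proves (17).

## Appendix C. Local spectra and the relation (20)

The function $W=1/P$ also satisfies (2). Take an even Schwartz function $\varphi\ge0$ of unit integral, whose Fourier transform has compact support. For $a>0$ define

$$
c_a=\int d^Dq\,(1+\kappa a|q|)^\ell\varphi(q),\qquad W^\circ(k)=c_a\int d^Dq\,W(k+aq)\varphi(q).
$$

Condition (2) and Jensen's inequality give $W\le W^\circ\le c_a^2W$. Since $c_a\to1$ as $a\to0$, we can arrange that $c_a^2\le1+\eta$. The function $W^\circ$ inherits (2), and we set $P^\circ=1/W^\circ$.

For test functions $u,v$, the new scalar product is a constant times

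$$
\int d^Dk\,W(k)\int d^Dq\,\varphi(q)\,(\hat u\,\overline{\hat v})(k-aq).
$$

The inner integral is the Fourier transform of $\hat\varphi(ax)\int d^Dy\,u(x+y)\overline{v(y)}$. This function vanishes identically when the supports of $u$ and $v$ are further apart than a fixed distance $r$. Thus $P^\circ$ is local.

To prove (20), note that by (2) multiplication by $e^{iq\cdot x}$ has norm at most $(1+\kappa|q|)^{\ell/2}$ on $H$. For $\omega\in[0,2\pi]^D$, Poisson summation gives

$$
\sum_je^{i\omega\cdot j}\beta_j(x)=\sum_{q\in2\pi\mathbb Z^D}\hat\beta(\omega+q)e^{i(\omega+q)\cdot x}.
$$

As $\hat\beta$ decays faster than any power, $\|\sum_je^{i\omega\cdot j}\beta_jh\|\le K\|h\|$ uniformly in $\omega$. Averaging the square over $\omega$ proves the first inequality in (20) for test functions, and by density for all $h$. It says that $h\mapsto(\beta_jh)_j$ is a bounded operator from $H$ to $\bigoplus_jH_{U_j}$. The tensor square of this operator gives the second inequality.
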